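\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\bt}{\boldsymbol{\theta}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\DP}{DP}
\DeclareMathOperator{\OPT}{OPT}

\title[Sampled FedCBO]{Sampled FedCBO: Global Convergence and Optimal Test Error in Clustered Federated Learning with Finite Local Data}
\author{Claude}
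\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In clustered federated learning, agents with small data sets try to share models with similar agents without knowing who those agents are. The FedCBO method lets each agent weight the models of its peers by its own loss. Its original theory assumes infinitely many agents, one exact loss per cluster, and a finite time horizon. We remove all three restrictions for a version of the method in which an agent samples a model with the FedCBO weights instead of averaging, and occasionally tries a random model. Every agent may have its own bounded non-convex loss, and one download per update is enough. With $N$ agents, $n$ samples per agent, a model class of complexity $D$ and a suitable temperature, the test error exceeds that of the best $K$ models by $O(\sqrt{(\log 2K+KD/N)/n})$. This rate is minimax optimal, and it needs neither a warm start nor separated clusters. Under growth and separation conditions, $O(\log^2N)$ samples per agent suffice to reach, up to a logarithm, the rate $KD/(nN)$ of an oracle that knows the clusters and pools their data. The guarantees hold at every time after a burn-in that does not depend on $K$ and is, up to polynomial factors, the cost of finding one good model by random search.
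\end{abstract}

\maketitle

\section{Introduction}

Federated learning trains models on data that stay on the devices of their owners \cite{McMahan}. When the owners differ, a single model serves them poorly, while a separate model for each of them overfits. Clustered federated learning (CFL) looks for a few models, each shared by a group of similar users \cite{Sattler,Ghosh,Mansour}. The groups are unknown and must be found during training.

To fix the setting, consider $N$ agents, a Borel set $\Theta\subset\R^d$ of models, and a measurable loss $l(\theta;z)\in[0,1]$. Agent $i$ holds $n$ samples $z_{i,1},\dots,z_{i,n}$ from a distribution $\mathcal D_i$, and all samples are independent. Its test loss and its training loss are
\begin{equation}\label{eq:losses}
R_i(\theta):=\E_{z\sim\mathcal D_i}\,l(\theta;z),\qquad L_i(\theta):=\frac1n\sum_{s=1}^n l(\theta;z_{i,s}).
\end{equation}
The agents want an average test loss close to
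\[
\OPT_K:=\inf_{\theta_1,\dots,\theta_K\in\Theta}\ \frac1N\sum_{i=1}^N\min_{k\le K}R_i(\theta_k).
\]
The case of interest is $n\ll d$, where no agent can learn alone.

Carrillo, Garc\'ia Trillos, Li and Zhu \cite{FedCBO} approached this problem through consensus-based optimization (CBO). In their method, FedCBO, agent $i$ obtains a list of models $y_0,\dots,y_M$, evaluates them on its own data, and moves toward the consensus point
\begin{equation}\label{eq:consensus}
m^i:=\frac{\sum_j y_j\exp(-\alpha L_i(y_j))}{\sum_j\exp(-\alpha L_i(y_j))}.
\end{equation}
Neither the groups nor their number enter this rule. They proved that the mean-field limit of a related diffusion comes close to the global minimizers of the clusters at some time in a finite interval, provided that all agents of a cluster have exactly the same loss. They asked what happens at later times, how to analyze finitely many agents directly, and how to treat agents whose losses differ \cite[footnote 1 and Section 6]{FedCBO}. The last question is the central one. An agent that knows the loss of its cluster has no statistical reason to collaborate, so the benefit of federation appears only with finite local data.

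We answer these questions for a modified method. Agent $i$ jumps to a model drawn from the list with the weights in \eqref{eq:consensus}, so that $m^i$ is its expected new position, and the list occasionally contains a fresh random model. Some modification is needed for a guarantee from an arbitrary start: if all agents sit at a common critical point of their losses, both the drift and the noise of \cite{FedCBO} vanish.

\subsection{Contributions and related works}

\subsubsection{Contributions}
Our results concern the finite system and hold at every sufficiently large time.

\textbf{(1)} For arbitrary bounded measurable losses, the agents globally minimize a convex relaxation of the CFL objective, up to an explicit error (Theorem \ref{thm:global}). The time needed is a polynomial divided by $p$, where $p$ is the probability that one random model is good. It does not depend on the number $K$ of clusters, although the process can need time $p^{-(K-1)}$ to approach equilibrium.

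\textbf{(2)} The models held by the agents attain the minimax test error relative to $\OPT_K$, with no assumption on the distributions $\mathcal D_i$ (Theorem \ref{thm:test}). The agents reuse their data indefinitely and may hold $N$ different models, so uniform convergence gives nothing when $n\ll d$. We prove instead that the relaxed objective bounds the test loss up to an error free of the dimension, even far from equilibrium.

\textbf{(3)} If the clusters are separated and satisfy a growth condition, each reaches consensus at the global minimizer of its population loss. Up to a logarithm, the accuracy is that of pooling all the data of the cluster (Theorem \ref{thm:consensus}).

\subsubsection{Related work in clustered federated learning}
A rate of the form in Theorem \ref{thm:test} is known for the exact minimizer of the empirical clustering objective \cite{Mansour}. That minimizer is defined by a search over $K$-tuples of models, and the alternating methods used in practice need not find it. The guarantees for IFCA \cite{Ghosh} require strongly convex losses, separated clusters, the value of $K$ and a warm start. Methods that cluster gradients \cite{Sattler,Werner} need separation, and for non-convex losses they reach stationary points. A federated EM method for an unknown number of mixture components is studied in \cite{Ibrahim}. We know of no earlier CFL dynamics with a global, rate-optimal guarantee on the test error for general non-convex losses.

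\subsubsection{Related work in consensus-based optimization}
CBO was introduced in \cite{Pinnau} and analyzed at the mean-field level in \cite{CCTT,FKR}. Recent work gives uniform-in-time propagation of chaos \cite{Gerber}, finite-horizon error bounds for the discrete algorithm \cite{Bonandin}, long-time convergence with non-vanishing noise \cite{FHKM}, and a decentralized version \cite{Bellavia}. Jump noise of a different kind appears in \cite{Kalise}. These papers seek the minimizer of one objective and do not address clustering or generalization.

\subsubsection{Related work on mixture models and Markov chains}
The Markov chain that we use is not new. Up to the acceptance rule, its one-download version is Algorithm 6 of Neal \cite{Neal} for Dirichlet process mixtures, a variant of Escobar's sampler \cite{Escobar}. Samplers for mixtures can be slow \cite{Tosh,Ascolani}, and we do not use mixing. We follow the principle of Liu, Mohanty, Raghavendra, Rajaraman and Wu \cite{Liu} that a reversible chain quickly becomes locally stationary. Our relaxed objective is the nonparametric likelihood of \cite{Lindsay}, and improving it by one atom at a time is classical \cite{Lindsay,LiBarron}. We also use canonical paths \cite{Sinclair} and Catoni's localized priors \cite{Catoni}. The new steps are to derive from local stationarity that no atom can improve the objective, and that the agents do not overfit.

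\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $\mu(f)=\int f\,d\mu$ and $\mu\{y\}=\mu(\{y\})$. The measure $\mu$ conditioned on a set $U$ is $\mu_U$. Relative entropy is denoted by $\KL$, and $\kl(a,b)$ is its value for two Bernoulli laws. We often use the inequality
\begin{equation}\label{eq:DV}
\mu(f)\le\KL(\mu\|\mu')+\log\mu'(e^f).
\end{equation}
For $x\in\Theta^N$, the vector $x^{i,y}$ is $x$ with its $i$-th entry replaced by $y$. The letters $C,c$ denote positive universal constants that may change from line to line. Throughout, $N\ge2$ and $\alpha\ge1$.

\subsection{Organization of the paper}
Section \ref{sec:model} presents the model, the main results and the algorithm. Sections \ref{sec:large}, \ref{sec:gen} and \ref{sec:cons} prove Theorems \ref{thm:global}, \ref{thm:test} and \ref{thm:consensus}, respectively. Section \ref{sec:concl} discusses what remains open. The appendices contain the auxiliary lemmas.

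\section{Sampled Consensus for Clustered Federated Learning}\label{sec:model}

\subsection{Model formulation}
Fix a probability measure $\nu$ on $\Theta$, independent of the data, and a download budget $M\ge1$. Let $w_i:=\exp(-\alpha L_i)$. The state of the system is $\bt_t=(\theta_t^1,\dots,\theta_t^N)$, and each agent has an independent Poisson clock of rate one. When the clock of agent $i$ rings, the agent sets $y_0=\theta^i$ and draws $y_1,\dots,y_M$ independently from
\[
\nu_i:=\frac1N\Big(\nu+\sum_{j\ne i}\delta_{\theta^j}\Big).
\]
It then replaces $\theta^i$ by $y_j$ with probability $w_i(y_j)/\sum_{k=0}^Mw_i(y_k)$.

We describe the population by the measure $\rho_t:=(\nu+\sum_i\delta_{\theta^i_t})/(N+1)$. For a nonempty group $S\subset[N]$ and a probability measure $\rho$, let
\[
L_S:=\frac1{|S|}\sum_{i\in S}L_i,\qquad \F_S(\rho):=-\frac1{\alpha|S|}\sum_{i\in S}\log\rho(w_i),\qquad \F:=\F_{[N]}.
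\]
The energy $\F$ is convex, and it relaxes the CFL objective. Indeed, if $\rho$ is uniform on $\theta_1,\dots,\theta_K$, then $\F(\rho)$ is within $(\log K)/\alpha$ of $N^{-1}\sum_i\min_kL_i(\theta_k)$.

\subsection{Main theoretical results}
Let $P_m$ be the law of the P\'olya sequence $x_1,\dots,x_m$, in which $x_1\sim\nu$ and, given the past, $x_{j+1}\sim(\nu+\sum_{i\le j}\delta_{x_i})/(j+1)$.

\begin{assumption}\label{as:init}
Given the losses, the law of $\bt_0$ is at most $e^\kappa P_N$, for a constant $\kappa\ge0$. We set $H:=\kappa+\alpha N$.
\end{assumption}

A common initial model drawn from $\nu$ allows $\kappa=\log N$, and independent draws allow $\kappa=N\log N$. If $\Theta$ is finite and $\nu$ is uniform, then every initialization allows $\kappa=N\log(N|\Theta|)$. This includes starting each agent at the overfitted minimizer of its own training loss.

\begin{theorem}[Global convergence of the finite system]\label{thm:global}
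Let $L_1,\dots,L_N:\Theta\to[0,1]$ be arbitrary measurable functions, and let Assumption \ref{as:init} hold. Let $p,\delta\in(0,1]$, $\Lambda=C\log(\alpha N/(p\delta))$ and $t\ge CH^8/(p\delta^2)$. With probability at least $1-\delta$, the following statements hold together.
\begin{enumerate}
\item[(i)] For every nonempty $S\subset[N]$ and every set $A$ with $\nu(A)\ge p$,
\[
\F_S(\rho_t)\le\sup_AL_S+\frac1\alpha\Big(\log\frac{4N}{|S|}+\frac\Lambda{|S|}\Big).
\]
\item[(ii)] For every $K$, every probability vector $(\lambda_k)_{k\le K}$ and all sets $A_1,\dots,A_K$ with $\nu(A_k)\ge p$,
\[
\F(\rho_t)\le\sup_{y_k\in A_k}\F\Big(\sum_k\lambda_k\delta_{y_k}\Big)+\frac1\alpha\bigg(\frac{K\Lambda}N+2\sqrt{\frac{K\Lambda}N}\bigg).
\]
\end{enumerate}
\end{theorem}

In the next two results the losses are those in \eqref{eq:losses}, and expectations are over both the data and the dynamics. We need $\nu$ to cover the model class.

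\begin{assumption}\label{as:cover}
There is $p>0$ such that every $\theta\in\Theta$ has a set $A(\theta)$ with $\nu(A(\theta))\ge p$ and $|l(y;z)-l(\theta;z)|\le1/(\alpha N)$ for all $y\in A(\theta)$ and all $z$. We set $D:=\log(nN/p)$.
\end{assumption}

With uniform $\nu$, one can take $p=1/|\Theta|$ for a finite class, and $p=(2\alpha N)^{-d}$ for a $1$-Lipschitz loss on the unit ball. Thus $D$ is the dimension of the class up to logarithms.

\begin{theorem}[Optimal test error]\label{thm:test}
Let Assumptions \ref{as:init} and \ref{as:cover} hold, and let $\alpha\le n$. For all $t\ge CH^8/p$ and all $K\ge1$,
\[
\E\,\frac1N\sum_{i=1}^NR_i(\theta^i_t)\le\OPT_K+C\Big(\frac{\log2K+KD/N}\alpha+\frac\alpha n\Big).
\]
The best choice of $\alpha$ makes the last term at most $C\sqrt{(\log2K+KD/N)/n}$, whenever this number is less than one.
\end{theorem}

The choice $\alpha=\sqrt n$ uses no knowledge of $K$. It gives excess error $C\log(2K)/\sqrt n$ for all $K\le N/D$ at once, whereas training alone gives $\sqrt{D/n}$.

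\begin{remark}[Optimality of the rate]
Let $\Theta$ consist of all binary classifiers on $d$ points, with $d\ge\log(nN)$ and $2\le K\le\min(N,2^d)$. Under a suitable prior on the task, every learner with $m$ samples on $v$ points has expected excess error at least $c\min(1,\sqrt{v/m})$ \cite[proof of Theorem 5.2]{AB}. Apply this to $K$ groups of nearly equal size with independent tasks on $d$ points, and then to $N$ independent tasks on $\lfloor\log_2K\rfloor$ points. The two bounds show that the rate in Theorem \ref{thm:test} is optimal up to a constant, even among centralized methods.
\end{remark}

Our last result concerns true clusters.

\begin{assumption}\label{as:cluster}
The agents are partitioned into nonempty clusters $S_1,\dots,S_K$, and $k(i)$ is the cluster of agent $i$. The agents of $S_k$ share one distribution, whose test loss has a minimizer $\theta_k^*$. Write $e_k:=R_i-R_i(\theta_k^*)$ for $i\in S_k$. There are $B\ge1$ and $\Delta\in(0,1]$ such that:
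\begin{enumerate}
\item[(I)] $\E_{z\sim\mathcal D_i}\big(l(\theta;z)-l(\theta^*_k;z)\big)^2\le Be_k(\theta)$ for all $\theta$, all $k$ and $i\in S_k$;
\item[(II)] the sets $U_k:=\{e_k<\Delta\}$ are pairwise disjoint.
\end{enumerate}
\end{assumption}

\begin{theorem}[Group consensus at the pooled rate]\label{thm:consensus}
Let Assumptions \ref{as:init}--\ref{as:cluster} hold, and let
\[
\frac{C\log N}\Delta\le\alpha\le\frac{cn}{B\log N}.
\]
For all $t\ge CH^8/p$,
\[
\E\,\frac1N\sum_{i=1}^Ne_{k(i)}(\theta_t^i)\le C\,\frac{KD}{\alpha N}.
\]
In particular, if $n\ge CB\Delta^{-1}\log^2N$, the largest admissible $\alpha$ gives the bound $CBKD\log N/(nN)$.
\end{theorem}

This choice of $\alpha$ does not involve $K$, and the condition on $n$ does not involve the dimension. For comparison, the standard bound for empirical risk minimization on the pooled data of each known cluster averages to $CBKD/(nN)$.

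\begin{remark}
Suppose that $l$ is $1$-Lipschitz on the unit ball and that $e_k(\theta)\ge\mu|\theta-\theta_k^*|^2$, with $\mu\le1$ and distinct $\theta_k^*$. On a bounded domain, this growth follows from \cite[Assumption 2]{FedCBO} with exponent $1/2$, and it allows any number of local minima. Assumption \ref{as:cluster} then holds with $B=1/\mu$ and $\Delta=\frac\mu4\min_{j\ne k}|\theta_j^*-\theta^*_k|^2$. Theorem \ref{thm:consensus} gives
\[
\E\,\frac1N\sum_{i=1}^N|\theta^i_t-\theta^*_{k(i)}|^2\le C\,\frac{Kd\log^2(nN)}{\mu^2\,nN}\qquad\text{for all }t\ge CH^8/p.
\]
This is a counterpart of \cite[Theorem 2.3]{FedCBO} for finitely many agents, finite data and unbounded time.
\end{remark}

\subsection{The sampled FedCBO algorithm}
Algorithm \ref{alg} implements the process exactly. Each agent keeps one model between updates, and agents exchange only models.

\begin{algorithm}[htb]
\caption{Sampled FedCBO: update of agent $i$ when its clock rings}\label{alg}
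\begin{algorithmic}[1]
\STATE $y_0\leftarrow\theta^i$
\FOR{$m=1,\dots,M$}
\STATE Draw $j$ uniformly from $[N]$. If $j\neq i$, download $y_m\leftarrow\theta^j$. If $j=i$, draw $y_m\sim\nu$.
\ENDFOR
\STATE Draw $m\in\{0,\dots,M\}$ with probability proportional to $\exp(-\alpha L_i(y_m))$, and set $\theta^i\leftarrow y_m$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Running time]
The factor $1/p$ is in general exponential in $d$. No method based on loss evaluations avoids it under our assumptions: if the loss is $0$ at one hidden model of a finite class and $1$ elsewhere, order $|\Theta|=1/p$ evaluations are needed. We have not tried to optimize the factor $H^8$.
\end{remark}

\section{Large time behavior of the particle system}\label{sec:large}

In this section the losses are fixed. In all proofs we assume that $\nu$ has no atoms. This loses no generality: replace $\Theta$ by $\Theta\times[0,1]$ and $\nu$ by its product with Lebesgue measure, and let the losses and the initial density with respect to $P_N$ ignore the new coordinate. The original process is the projection of the new one.

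\subsection{Reversibility and a latent measure}
Let $\DP(\mu)$ be the law of the Dirichlet process with finite base measure $\mu$. It is a law on purely atomic probability measures, with mean $\mu/\mu(\Theta)$. We use three standard facts; see \cite[Chapter 4]{GvdV} for the first two and \cite{Last} for the third.
\begin{enumerate}
\item[(D1)] If $G\sim\DP(\nu)$ and $x\sim G^{\otimes m}$, then $x\sim P_m$, and given $x$ we have $G\sim\DP(\nu+\sum_i\delta_{x_i})$. Let $\J(x)$ be the partition of $[m]$ into blocks of equal entries. A partition $\J$ has probability $\prod_{J\in\J}(|J|-1)!/m!$, and given $\J$ the values of the blocks are independent with law $\nu$.
\item[(D2)] If $G\sim\DP(\mu)$ and $\mu(U)>0$, then $G_U\sim\DP(\mu|_U)$, independently of $G|_{U^c}$.
\item[(D3)] If $G\sim\DP(\mu)$, where $\mu$ has no atoms and total mass $b$, then for $\varphi\ge0$,
\[
\E\sum_{y:\,G\{y\}>0}\varphi(G,G\{y\})=\E\int\mu(dy)\int_0^1\varphi\big((1-v)G+v\delta_y,v\big)(1-v)^{b-1}\frac{dv}v.
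\]
\end{enumerate}

Set $W(x):=\prod_iw_i(x_i)$, and let $\Pi:=Z^{-1}WP_N$, where $Z\le1$ is the normalizing constant. Under $\Pi$, the law of $x_i$ given the other entries is proportional to $w_i\nu_i$. Place $x_i$ at a uniformly random position in the list of agent $i$. Given the list and the other entries of $x$, this position has the law given by the weights in \eqref{eq:consensus}, and the update resamples it. Hence the process is reversible for $\Pi$. Its Dirichlet form $\En_M(g)$ is the sum over $i$ of the expected conditional variances of $g$.

Now reveal also the unordered pair formed by the true position and another position chosen uniformly. This can only decrease the expected variance, and it produces the form for $M=1$. Therefore $\En_M\ge\En:=\En_1$, where
\begin{equation}\label{eq:form}
\En(g)=\frac{N+1}{2NZ}\sum_i\int\big(g(x^{i,y})-g(x)\big)^2a_i(x_i,y)W(x)\,P_{N+1}(dx,dy),\qquad a_i(u,v):=\frac{w_i(v)}{w_i(u)+w_i(v)}.
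\end{equation}
Let $h_t$ be the density of the law of $\bt_t$ with respect to $\Pi$, and let $g_t:=\sqrt{1+h_t}$. Then $\Pi(g_t^2)=2$, and Lemma \ref{lem:decay} gives
\begin{equation}\label{eq:decay}
\En(g_t)\le H^2/t.
\end{equation}
This is the only information about the dynamics that we use.

\begin{remark}
The process may be far from equilibrium at the times in our theorems. Take $N=K^2$ agents indexed by pairs $(j,k)$. Take models $r_1,\dots,r_K,c_1,\dots,c_K$ of $\nu$-mass $p$ each, and one more model with the remaining mass. Let agent $(j,k)$ have loss $0$ at $r_j$ and $c_k$ and loss $1$ elsewhere. Put $\alpha=2K\log(1/p)$ and let $p\to0$. Zero total loss requires all the $r_j$ or all the $c_k$ to be in use. So $Z\asymp p^K$, and the event that all the $r_j$ are in use has $\Pi$-probability bounded away from $0$ and $1$. A jump out of this event ends in a state that has positive loss or uses $2K-1$ of the rare models. Such states have $\Pi$-probability $O(p^{K-1})$, so the relaxation time is at least of order $p^{-(K-1)}$.
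\end{remark}

We extend $\Pi$ to the law $Z^{-1}W(x)\,G^{\otimes N}(dx)\DP(\nu)(dG)$ of a pair $(x,G)$, and write $\E_\Pi$ for its expectation. Define
\[
\Phi(G):=\prod_iG(w_i)=e^{-\alpha N\F(G)},\qquad q_i^G:=\frac{w_iG}{G(w_i)},\qquad q^G:=\bigotimes_iq_i^G.
\]
Under the extended law, $G$ has law $Z^{-1}\Phi\DP(\nu)$, and $x$ given $G$ has law $q^G$. Given $\bt_t$, draw $G_t\sim\DP(\nu+\sum_i\delta_{\theta^i_t})$. By (D1), the pair $(\bt_t,G_t)$ has density $h_t(x)$ with respect to the extended law. Moreover $\E[G_t\mid\bt_t]=\rho_t$.

\subsection{No new model improves the energy}

\begin{definition}\label{def:stable}
Fix $p$, $\Lambda$ and a set $U$ with $\nu(U)>0$. Put $G^{y,s}:=G+s(\delta_y-G_U)$. A model $y\in U$ is \emph{improving} for $G$ if $\Phi(G^{y,s})>e^\Lambda\Phi(G)$ for some $s\in[0,G(U)/2]$. The measure $G$ is \emph{$U$-stable} if the set of improving models has $\nu$-measure less than $p$.
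\end{definition}

\begin{lemma}\label{lem:stable}
Let $\eta\in(0,1]$, $\Lambda\ge C\log(\alpha N/(p\eta))$ and $t\ge CH^6/(p\eta^2)$. For each $U$ with $\nu(U)>0$, the measure $G_t$ is $U$-stable with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Let $\bar g(G)$ and $V(G)$ be the mean and the variance of $g_t$ under $q^G$. Put $s_0:=e^{-\alpha}/(4N^2)$, so that $\log(1/s_0)\le2\alpha N$. Let $\mathcal N(G)$ be the number of atoms of $G$ of mass at least $s_0$, and let $Q:=6\alpha N/\eta$.

\textbf{Step 1: A change of variables.} Apply (D2), and then (D3) to $G_U$ with $s=vG(U)$. Here $b=\nu(U)\le1$, so $(1-v)^{b-1}\ge1$. Also $\mathcal N(G^{y,s})\le\mathcal N(G)+1$. For $G\sim\DP(\nu)$ and $\varphi\ge0$ we obtain
\begin{equation}\label{eq:mecke}
\E\,\mathbf 1_{\mathcal N(G)\le Q}\int_U\nu(dy)\int_{s_0}^{1}\mathbf 1_{s<G(U)}\,\varphi(G^{y,s})\frac{ds}s\le\E\,\mathbf 1_{\mathcal N(G)\le Q+1}\,\mathcal N(G)\varphi(G)\le(Q+1)\,\E\varphi(G).
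\end{equation}

\textbf{Step 2: Following the segment.} Let $y$ be improving and not an atom of $G$. Write $G^s=G^{y,s}$, and let $s_*$ be a value of $s$ as in Definition \ref{def:stable}. Since $\log\Phi(G^s)$ is concave in $s$,
\begin{equation}\label{eq:concave}
\Phi(G)\le\Phi(G^s)\ \text{ on }[0,s_*],\qquad\Phi(G)\le e^{-\Lambda/2}\Phi(G^s)\ \text{ on }[s_*/2,s_*].
\end{equation}
We have $G^s(w_i)\le(1+se^\alpha)G(w_i)$ and $\Lambda\ge1$. Hence $s_*\ge e^{-\alpha}/N=4Ns_0$ and $G(U)\ge8Ns_0$. For $s\le2s_0$ it follows that
\[
q^G\le\Big(\frac{1+1/(2N^2)}{1-1/(4N)}\Big)^Nq^{G^s}\le2q^{G^s},\qquad\text{and so}\qquad\big(\bar g(G)-\bar g(G^s)\big)^2\le2V(G^s).
\]
For $0<s\le s_*$, the quantity $s\,\partial_s\bar g(G^s)$ is the covariance under $q^{G^s}$ of $g_t$ and $\sum_i\sigma(x_i)$. Here $\sigma$ equals $1$ at $y$, equals $-s/(G(U)-s)$ on $U\setminus\{y\}$, and vanishes elsewhere. Since $|\sigma|\le1$ and $q^{G^s}$ is a product measure, $|s\,\partial_s\bar g(G^s)|^2\le NV(G^s)$. By the Cauchy--Schwarz inequality, for $s'\in[s_0,2s_0]$ and $s''\in[s_*/2,s_*]$,
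\[
\bar g(G)^2\le6V(G^{s'})+3N\log(1/s_0)\int_{s_0}^{s_*}V(G^s)\frac{ds}s+3\bar g(G^{s''})^2.
\]
Average over $s'$ and $s''$ with respect to $ds/s$ and use \eqref{eq:concave}. This gives
\begin{equation}\label{eq:pointwise}
\Phi(G)\bar g(G)^2\le C\int_{s_0}^{G(U)}\Phi(G^s)\Big(\alpha N^2V(G^s)+e^{-\Lambda/2}\bar g(G^s)^2\Big)\frac{ds}s.
\end{equation}

\textbf{Step 3: Conclusion.} Let $I(G)$ be the $\nu$-measure of the set of improving models. The density of the law of $G_t$ with respect to $Z^{-1}\Phi\DP(\nu)$ is $q^G(h_t)\le\bar g(G)^2+V(G)$. By \eqref{eq:pointwise} and \eqref{eq:mecke},
\[
\E\big[\mathbf 1_{\mathcal N(G_t)\le Q}\,I(G_t)\big]\le CQ\big(\alpha N^2\,\E_\Pi V+e^{-\Lambda/2}\,\E_\Pi\bar g^2\big).
\]
We have $\E_\Pi\bar g^2\le2$, and $\E_\Pi V\le3\alpha NH^2/t$ by Lemma \ref{lem:latent} and \eqref{eq:decay}. Given $\bt_t$, the part of $G_t$ outside the current models is, by (D2), a $\DP(\nu)$ measure multiplied by a number in $[0,1]$. So (D3) gives $\E\,\mathcal N(G_t)\le N+\log(1/s_0)\le3\alpha N$. Two applications of Markov's inequality yield
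\[
\Pp\big(I(G_t)\ge p\big)\le\frac\eta2+\frac{CH^6}{p\eta t}+\frac{C\alpha Ne^{-\Lambda/2}}{p\eta}\le\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
We first show that every $\Theta$-stable $G$ satisfies (i) and (ii) in place of $\rho_t$. Each set of $\nu$-measure at least $p$ contains a model $y$ that is not improving. With $r_i(y):=w_i(y)/G(w_i)$, this means that
\begin{equation}\label{eq:opt}
\sum_{i=1}^N\log\big(1-s+s\,r_i(y)\big)\le\Lambda\qquad\text{for all }s\in[0,1/2].
\end{equation}

For (i), take such a $y\in A$ and $s=|S|/(2N)$. The terms with $i\in S$ are at least $\log s+\log r_i(y)$, and the others are at least $\log(1-s)\ge-2s\log2$. Thus
\begin{equation}\label{eq:group}
\alpha|S|\big(\F_S(G)-L_S(y)\big)=\sum_{i\in S}\log r_i(y)\le\Lambda+|S|\log\frac{4N}{|S|}.
\end{equation}

For (ii), take such models $y_k\in A_k$ and put $r_i:=\sum_k\lambda_kr_i(y_k)$. We must bound
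\[
\gamma:=\frac1N\sum_i\log r_i=\alpha\Big(\F(G)-\F\Big(\sum_k\lambda_k\delta_{y_k}\Big)\Big),
\]
and we may assume $\gamma>0$. Let $\tau:=(1-e^{-\gamma})/2$. Sum \eqref{eq:opt} over $k$ with $s=\tau\lambda_k$, and use
\[
\prod_k\big(1-\tau\lambda_k+\tau\lambda_kr_i(y_k)\big)\ge\prod_k(1-\tau\lambda_k)\prod_k\big(1+\tau\lambda_kr_i(y_k)\big)\ge(1-\tau)(1+\tau r_i).
\]
Since $u\mapsto\log(1+\tau e^u)$ is convex, we get
\[
b:=K\Lambda/N\ge\log\big((1-\tau)(1+\tau e^\gamma)\big)=2\log\cosh(\gamma/2).
\]
Hence $\gamma\le b+2\log\big(1+\sqrt{1-e^{-b}}\big)\le b+2\sqrt b$.

It remains to pass from $G_t$ to $\rho_t$. Suppose that $\rho_t$ violates (i) or (ii) with $\Lambda+1$ in place of $\Lambda$. Let $S$ be a group involved in the violation, with $S=[N]$ for (ii). Given $\bt_t$, the variable $|S|^{-1}\sum_{i\in S}G_t(w_i)/\rho_t(w_i)$ has mean one. It is therefore at most $1+1/N$ with probability at least $1/(N+1)$. In that case the inequality of arithmetic and geometric means gives $\F_S(G_t)\ge\F_S(\rho_t)-1/(\alpha|S|)$, so $G_t$ is not $\Theta$-stable. Lemma \ref{lem:stable} with $\eta=\delta/(N+1)$ completes the proof.
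\end{proof}

\section{Test error of the particle system}\label{sec:gen}

For a nonempty $J\subset[N]$, let $W_J:=\prod_{i\in J}w_i$ and $\pi_J:=W_J\nu/\nu(W_J)$. This is the Gibbs measure of the pooled data of $J$. Under $\Pi$, given the partition $\J(x)$, the blocks have independent values with laws $\pi_J$.

We compare $\bt_t$ with two auxiliary states. First draw $x'\sim q^{G_t}$. Then obtain $x''$ by redrawing the value of each block $J$ of $\J(x')$ from $\pi_J$. The training loss is easy to compute at $x'$, and the generalization gap is easy to bound at $x''$. The next lemma says that the three states have almost the same law.

\begin{lemma}\label{lem:resample}
Let Assumptions \ref{as:init} and \ref{as:cover} hold, and let $t\ge CH^8/p$. Given the data, the laws of $x'$ and $x''$ are within $L^1$-distance $1/(\alpha N)$ of the law of $\bt_t$.
\end{lemma}

\begin{proof}
Let $Y$ be either $G$ or $\J(x)$, and let $\tilde g$ be a conditionally independent copy of $g_t(x)$ given $Y$. By the Jensen and Cauchy--Schwarz inequalities,
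\[
\E_\Pi\big|h_t-\E_\Pi[h_t\mid Y]\big|\le\E_\Pi|g_t^2-\tilde g^2|\le4\sqrt{\E_\Pi\Var(g_t\mid Y)}.
\]
By \eqref{eq:decay} and Lemmas \ref{lem:latent} and \ref{lem:blocks}, this is at most $1/(2\alpha N)$. The law of $x'$ has density $\E_\Pi[\E_\Pi[h_t\mid G]\mid x]$, which proves the first claim. Redrawing the values of the blocks acts on densities as the $L^1$-contraction $\E_\Pi[\,\cdot\mid\J(x)]$. The second claim follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
\textbf{Step 1: The energy bounds the test loss.} Let $\xi_J:=\sum_{i\in J}(R_i-L_i)$ and $\Psi(\J):=\alpha\sum_{J\in\J}\pi_J(\xi_J)$. Write $q_i=q_i^{G_t}$. By Lemma \ref{lem:resample},
\begin{equation}\label{eq:split}
\alpha\,\E\sum_iR_i(\theta_t^i)\le\alpha\,\E\sum_iL_i(x'_i)+\alpha\,\E\sum_i(R_i-L_i)(x_i'')+2=\alpha\,\E\sum_iq_i(L_i)+\E\Psi(\J(x'))+2.
\end{equation}
Disjoint blocks have independent data. So Lemma \ref{lem:hoeffding} gives $\E e^{\Psi(\J)}\le e^{9\alpha^2N/(8n)}$ for each fixed partition $\J$.

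Define a law $Q_0$ on partitions of $[N]$ as follows. Choose the multiset of block sizes uniformly, among at most $2^N$ possibilities, and then choose uniformly a partition with these sizes. Every exchangeable law on partitions is at most $2^NQ_0$. This applies to the law of $\J(x)$ under $G^{\otimes N}$, whatever $G$ is. By the data processing inequality, the law of $\J(x')$ given $G_t$ and the data has relative entropy at most $\sum_i\KL(q_i\|G_t)+N\log2$ with respect to $Q_0$. The locations of the atoms of $G_t$, which may depend strongly on the data, carry no further cost.

Since $Q_0$ does not depend on the data, \eqref{eq:DV} and Jensen's inequality give
\[
\E\Psi(\J(x'))\le\E\sum_i\KL(q_i\|G_t)+N\log2+\frac{9\alpha^2N}{8n}.
\]
Insert this in \eqref{eq:split} and use the identity $\alpha q_i(L_i)+\KL(q_i\|G_t)=-\log G_t(w_i)$. We obtain
\begin{equation}\label{eq:certificate}
\E\,\frac1N\sum_iR_i(\theta^i_t)\le\E\F(G_t)+\frac2\alpha+\frac{9\alpha}{8n}.
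\end{equation}

\textbf{Step 2: The energy is small.} Fix $\theta_1,\dots,\theta_K$. Let $k(i)$ minimize $R_i(\theta_k)$, and let $S_k:=\{i:k(i)=k\}$. Apply Lemma \ref{lem:stable} with $U=\Theta$ and $\eta=1/(\alpha N)$. Since $\alpha\le n$, we may take $\Lambda=CD$. If $G_t$ is $\Theta$-stable, use \eqref{eq:group} for each nonempty $S_k$ with some $y\in A(\theta_k)$. Summing over $k$ gives
\[
\alpha N\F(G_t)\le\alpha\sum_iL_i(\theta_{k(i)})+1+K\Lambda+N\log4K.
\]
Otherwise use $\F(G_t)\le1$. The labels $k(i)$ do not depend on the data, so $\E L_i(\theta_{k(i)})=\min_kR_i(\theta_k)$. Take expectations, use \eqref{eq:certificate}, and take the infimum over $\theta_1,\dots,\theta_K$.
\end{proof}

\section{Consensus formation at the pooled rate}\label{sec:cons}

The previous proof loses $O(1/\alpha)$ per agent. To reach the pooled rate, we must lose only $O(D/\alpha)$ per cluster. We use stability inside each set $U_k$, and we replace $Q_0$ by a reference law adapted to the clusters.

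\begin{proof}[Proof of Theorem \ref{thm:consensus}]
Write $G=G_t$, $q_i=q_i^{G}$, $N_k=|S_k|$ and $\varepsilon=N^{-3}$. Since $1/(\alpha N)<\Delta$, we have $A(\theta_k^*)\subset U_k$. Hence $\nu(U_k)\ge p$, and $G(U_k)>0$ almost surely. For $i\in S_k$, define
\[
\hat e_i:=L_i-L_i(\theta_k^*),\qquad\gamma_i:=(1-\varepsilon)G_{U_k}+\varepsilon G,\qquad u_i:=q_i(U_k).
\]
The quantity to bound is $X:=\alpha\,\E\sum_ie_{k(i)}(\theta^i_t)$. We also set
\[
Y:=\sum_i\big(\alpha q_i(\hat e_i)+\KL(q_i\|\gamma_i)\big),\qquad m:=\sum_i(1-u_i).
\]

\textbf{Step 1: Optimization.} Recall that $r_i(y)=w_i(y)/G(w_i)$. For $i\in S_k$, the $i$-th term of $Y$ equals $\log r_i(\theta_k^*)+q_i\big(\log\frac{dG}{d\gamma_i}\big)$. It is always at most $\alpha+3\log N\le4\alpha$. Since $dG/d\gamma_i$ is at most $G(U_k)/(1-\varepsilon)$ on $U_k$ and equals $N^3$ elsewhere, this term is also at most
\begin{equation}\label{eq:term}
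u_i\log\big(G(U_k)r_i(\theta_k^*)\big)+(1-u_i)\big(\log r_i(\theta^*_k)+3\log N\big)+2\varepsilon.
\end{equation}

Apply Lemma \ref{lem:stable} with $\eta=1/(\alpha N)$ and $\Lambda=CD$. With probability at least $1-(K+1)\eta$, the measure $G$ is stable for each of $\Theta,U_1,\dots,U_K$. Assume that this is so.

By $U_k$-stability with $s=G(U_k)/2$, some $y\in A(\theta^*_k)$ satisfies
\[
\sum_{i=1}^N\log\Big(1-\tfrac12q_i(U_k)+\tfrac12G(U_k)r_i(y)\Big)\le\Lambda.
\]
A term with $i\notin S_k$ is at least $-q_i(U_k)$. For $i\in S_k$, use $1-u/2+v/2\ge v^{u/2}$, which holds for $u\in[0,1]$ and $v>0$. Thus
\[
\sum_{i\in S_k}u_i\log\big(G(U_k)r_i(y)\big)\le2\Lambda+2\sum_{i\notin S_k}q_i(U_k).
\]
By \eqref{eq:opt} with $s=1/N$, some $y'\in A(\theta^*_k)$ satisfies $\sum_i\max\{0,\log(r_i(y')/N)\}\le\Lambda+2$. Thus
\[
\sum_{i\in S_k}(1-u_i)\log r_i(y')\le\Lambda+2+\log N\sum_{i\in S_k}(1-u_i).
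\]
Replacing $y$ or $y'$ by $\theta_k^*$ changes each $\log r_i$ by at most $1/N$. Since the $U_k$ are disjoint, $\sum_k\sum_{i\notin S_k}q_i(U_k)\le m$. Summing \eqref{eq:term} therefore gives $Y\le CK\Lambda+Cm\log N$.

The event on which stability fails contributes at most $4(K+1)$ to $\E Y$. Moreover $e_k\ge\Delta$ outside $U_k$, so Lemma \ref{lem:resample} gives $\alpha\Delta\,\E m\le X+1$. We conclude that
\begin{equation}\label{eq:Y}
\E Y\le CKD+\frac{C\log N}{\alpha\Delta}(X+1).
\end{equation}

\textbf{Step 2: Generalization.} For a nonempty $J\subset[N]$, let $e_J:=\sum_{i\in J}e_{k(i)}$, $\hat e_J:=\sum_{i\in J}\hat e_i$ and
\[
\psi(J):=6\alpha\,\pi_J\big(\tfrac12e_J-\hat e_J\big),\qquad\psi(\emptyset):=0.
\]
Split $\frac12e_{k(i)}=\hat e_i+(\frac12e_{k(i)}-\hat e_i)$ and apply Lemma \ref{lem:resample} as in \eqref{eq:split}. This gives
\begin{equation}\label{eq:split2}
\frac X2\le\alpha\,\E\sum_iq_i(\hat e_i)+\frac16\,\E\sum_{J\in\J(x')}\psi(J)+3.
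\end{equation}
The variable $\psi(J)$ depends only on the data of $J$. Let $r:=3+\log N$. By Lemma \ref{lem:bernstein} and the upper bound on $\alpha$,
\begin{equation}\label{eq:moment}
\E e^{\psi(J)}\le1,\qquad\E e^{(2r-1)\psi(J)}\le1.
\end{equation}

Condition on the data and on $G$. For an atom $y$ of $G$, the set $J_y:=\{i:x'_i=y\}$ contains each agent $i$ independently with probability $q_i\{y\}$. Let $Q_y$ be the law of a set that contains each $i$ independently with probability $\gamma_i\{y\}$. Apply \eqref{eq:DV} to each $J_y$ with reference $Q_y$, and use $\log u\le u-1$ and Lemma \ref{lem:kl}. The conditional expectation of $\sum_{J\in\J(x')}\psi(J)=\sum_y\psi(J_y)$ is then at most
\begin{equation}\label{eq:blocksum}
6\sum_i\KL(q_i\|\gamma_i)+\sum_y\sum_{J\subset[N]}Q_y(J)\big(e^{\psi(J)}-1\big).
\end{equation}
We claim that the double sum has expectation at most $CK$. Put $U_0:=\Theta\setminus\bigcup_kU_k$, $S_0:=\emptyset$ and $N_0:=0$. For $y\in U_k$, the number $\gamma_i\{y\}$ equals $\varepsilon G\{y\}$ if $i\notin S_k$. For $i\in S_k$ it takes a common value $b_y\le G_{U_k}\{y\}$.

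\emph{Terms with $y\in U_k$ and $J\subset S_k$.} These vanish for $k=0$. For $k\ge1$ and $1\le s\le N_k$, let $T_{k,s}$ be the average of $e^{\psi(J)}-1$ over the subsets $J\subset S_k$ of size $s$. Let
\[
T_k:=\max_s\,\lfloor N_k/s\rfloor\,(T_{k,s})_+.
\]
Then $T_{k,s}\le2sT_k/N_k$. The weight $Q_y(J)$ depends only on $s=|J|$ and is at most $b_y^s(1-b_y)^{N_k-s}$. So the terms of one atom $y$ sum to at most $2b_yT_k$, and those of all $y\in U_k$ sum to at most $2T_k$.

The variable $\lfloor N_k/s\rfloor T_{k,s}$ is an average of sums of $e^{\psi(J)}-1$ over $\lfloor N_k/s\rfloor$ disjoint sets $J$, and each such sum has independent terms. By \eqref{eq:moment}, Lemma \ref{lem:sums} and Jensen's inequality, its positive part has $r$-th moment at most $3$. Hence $\E T_k\le(3N)^{1/r}\le3$.

\emph{Terms with $y\in U_k$ and $J\not\subset S_k$.} Here $Q_y(J)\le G\{y\}\,\omega_k(J)$, where
\[
\omega_k(J):=\varepsilon^{|J\setminus S_k|}\binom{N_k}{|J\cap S_k|}^{-1},\qquad\sum_{J\not\subset S_k}\omega_k(J)\le(N+1)\big((1+\varepsilon)^N-1\big)\le2.
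\]
The weights $\omega_k$ are deterministic. By \eqref{eq:moment}, these terms have total expectation at most $2(K+1)$. This proves the claim.

\textbf{Step 3: Conclusion.} By \eqref{eq:split2}, \eqref{eq:blocksum} and the claim, $X/2\le\E Y+CK$. The lower bound on $\alpha$ makes the coefficient of $X+1$ in \eqref{eq:Y} at most $1/4$. Therefore $X\le CKD$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Agents that adopt one another's models with the FedCBO weights solve the clustered federated learning problem at the optimal statistical rate. This holds for finitely many agents with different non-convex losses, at all large times, and without a warm start. When the clusters are separated, a polylogarithmic number of samples per agent is enough to match pooling up to a logarithm.

Several questions remain. Our proofs use reversibility, so they do not cover the averaging dynamics of \cite{FedCBO}. For the same reason they do not cover agents that depart from the protocol, although Theorem \ref{thm:global}(i) holds for each group whatever the losses of the other agents are. The factor $H^8$ is probably far from sharp. Finally, the factor $1/p$ is necessary only in the absence of structure, and it would be valuable to know when gradient steps reduce it to a polynomial in the dimension.

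\appendix

\section{Auxiliary Lemmas for Large Time Behavior}

\begin{lemma}[Local stationarity at every time]\label{lem:decay}
Under Assumption \ref{as:init}, $\En_M(g_t)\le H^2/t$ for all $t>0$.
\end{lemma}

\begin{proof}
We use complex interpolation, as in \cite{Stein}. The generator $\mathcal L$ is bounded, self-adjoint and non-positive on $L^2(\Pi)$, and $h_t=e^{t\mathcal L}h_0$. Since $W\ge e^{-\alpha N}$, we have $h_0\le e^H$, and hence $h_t\le e^H$.

For $|\varphi|\le1$, consider the entire function $u(\zeta):=\Pi\big(\varphi\,\exp(te^\zeta\mathcal L)h_0\big)$. It is bounded by $e^H$ on the strip $|\operatorname{Im}\zeta|\le\pi/2$, and by $1$ on the real axis. The three lines theorem gives $|u(\zeta)|\le\exp(2H|\operatorname{Im}\zeta|/\pi)$ on the strip. Cauchy's estimate on the circle $|\zeta|=1/H$ then gives $|u'(0)|\le2H$. Taking the supremum over $\varphi$, we find $\|\mathcal Lh_t\|_{L^1(\Pi)}\le2H/t$. Finally, $(\sqrt a-\sqrt b)^2\le\frac14(a-b)(\log a-\log b)$, so
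\[
\En_M(g_t)\le-\tfrac14\Pi\big(\mathcal Lh_t\,\log(1+h_t)\big)\le\tfrac14\cdot\tfrac{2H}t\cdot2H.\qedhere
\]
\end{proof}

\begin{lemma}[Resampling given the latent measure]\label{lem:latent}
For bounded $g$, $\E_\Pi\Var(g\mid G)\le3\alpha N\,\En(g)$.
\end{lemma}

\begin{proof}
Apply the Efron--Stein inequality to the product measure $q^G$. With $G\sim\DP(\nu)$, it gives
\[
\E_\Pi\Var(g\mid G)\le\frac1{2Z}\sum_i\E\int\big(g(x^{i,y})-g(x)\big)^2a_i(x_i,y)W(x)\,\frac{w_i(x_i)+w_i(y)}{G(w_i)}\,G^{\otimes(N+1)}(dx,dy).
\]
For $u\in\{x_i,y\}$ we have $w_i(u)/G(w_i)\le\min(e^\alpha,1/G\{u\})$. By (D1), given $(x,y)$, the mass $G\{u\}$ has law $\mathrm{Beta}(j,N+2-j)$ for some $j\ge1$. This law stochastically dominates $\mathrm{Beta}(1,N+1)$, so $G\{u\}\le v$ with conditional probability at most $(N+1)v$. The conditional mean of $\min(e^\alpha,1/G\{u\})$ is therefore at most $1+(N+1)\alpha$. Comparing with \eqref{eq:form} gives the bound $(2+2\alpha N)\En(g)\le3\alpha N\,\En(g)$.
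\end{proof}

\section{Auxiliary Lemmas for the Test Error}

\begin{lemma}[Resampling given the partition]\label{lem:blocks}
Under Assumption \ref{as:cover}, $\E_\Pi\Var(g\mid\J(x))\le C\alpha N^2p^{-1}\En(g)$ for bounded $g$.
\end{lemma}

\begin{proof}
Assumption \ref{as:cover} gives $\nu(W_J)\ge(p/3)\sup W_J$, so $\pi_J\le3\nu/p$. For a block $J$ of $x$, let $u$ be its value, and let $x^{J,v}$ be the state in which this value is replaced by $v$. The Efron--Stein inequality and the symmetry between $u$ and $v$ give
\begin{equation}\label{eq:ES}
\E_\Pi\Var(g\mid\J(x))\le\frac3{pZ}\int\sum_{J\in\J(x)}\mathbf 1_{W_J(v)\ge W_J(u)}\big(g(x^{J,v})-g(x)\big)^2W(x)\,P_N(dx)\,\nu(dv).
\end{equation}
Fix $x$, $J$ and $v$ with $W_J(v)\ge W_J(u)$. Put $\varphi_j(s):=(1-s)w_j(u)+sw_j(v)$. We join $x$ to $x^{J,v}$ by a random path, along which each agent $j\in J$ switches from $u$ to $v$ at an independent time in $[0,1]$. This time has distribution function $sw_j(v)/\varphi_j(s)$ and density $w_j(u)w_j(v)/\varphi_j(s)^2$. The squared difference in \eqref{eq:ES} is at most $N$ times the expected sum of the squared increments of $g$ along the path.

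Let $i\in J$ and $I\subset J\setminus\{i\}$, and put $m=|J|$ and $k=|I|$. Let $\tilde x$ be the state in which exactly the agents of $I$ have switched. Let $\varrho$ be the probability that the path takes the step from $\tilde x$ to $\tilde x^{i,v}$. Then
\[
W(x)\varrho=W(\tilde x)\,a_i(u,v)\int_0^1s^k(1-s)^{m-1-k}\,\frac{W_J(u)}{\prod_{j\in J}\varphi_j(s)}\,\frac{w_i(u)+w_i(v)}{\varphi_i(s)}\,ds.
\]
The factor $s^k(1-s)^{m-1-k}$ is at most $\binom{m-1}k^{-1}$. The next factor is at most one, because $\prod_j\varphi_j(s)\ge W_J(u)^{1-s}W_J(v)^s$. The last factor has integral at most $2+|\log(w_i(v)/w_i(u))|\le3\alpha$. Hence
\[
W(x)\varrho\le3\alpha\binom{m-1}k^{-1}W(\tilde x)\,a_i(u,v).
\]
The partition of the $(N+1)$-tuple $(\tilde x,v)$ is obtained from $\J(x)$ by replacing $J$ with $J\setminus I$ and $I\cup\{N+1\}$. By (D1), the $P_N$-probability of $\J(x)$ is $(N+1)\binom{m-1}k$ times the $P_{N+1}$-probability of the new partition. The binomial coefficients cancel. Finally, $(\tilde x,v,i)$ determines $(x,J,I)$, so no step is counted twice. By \eqref{eq:form}, the right side of \eqref{eq:ES} is at most $18\alpha N^2p^{-1}\En(g)$.
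\end{proof}

\begin{lemma}\label{lem:hoeffding}
For each fixed nonempty $J\subset[N]$, $\E\exp(\alpha\pi_J(\xi_J))\le\exp(9\alpha^2|J|/(8n))$.
\end{lemma}

\begin{proof}
Let $\bar\pi\propto\exp(-\alpha\sum_{i\in J}R_i)\,\nu$, which does not depend on the data. The function $f(\beta):=\log\bar\pi(e^{\beta\xi_J})$ is convex, and $\pi_J(\xi_J)=f'(\alpha)$. Hence
\[
\alpha\pi_J(\xi_J)\le f(2\alpha)-f(\alpha)\le\log\int\exp\big(2\alpha\xi_J(\theta)-\alpha\bar\pi(\xi_J)\big)\,\bar\pi(d\theta).
\]
For each $\theta$, the exponent is a sum of $n|J|$ independent centered variables, each with range at most $3\alpha/n$. Hoeffding's lemma completes the proof.
\end{proof}

\section{Auxiliary Lemmas for Consensus Formation}

\begin{lemma}\label{lem:bernstein}
Let Assumption \ref{as:cluster} hold, with $\alpha\le n/(24B)$ and $0\le\lambda\le n/(8B)$. For each fixed nonempty $J\subset[N]$, $\E\exp\big(\lambda\pi_J(\frac12e_J-\hat e_J)\big)\le1$.
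\end{lemma}

\begin{proof}
Let $\beta:=n/(4B)\ge6\alpha$. Condition (I) and the bound $\exp(u)\le1+u+u^2$ for $|u|\le1$ give, for every $\theta$,
\[
\E\exp(-\beta\hat e_J(\theta))\le\exp(-\tfrac34\beta e_J(\theta)),\qquad\E\exp(\beta\hat e_J(\theta))\le\exp(\tfrac54\beta e_J(\theta)).
\]
Let $\bar\pi\propto\exp(-2\alpha e_J)\nu$, and set
\[
X_1:=\log\bar\pi\big(\exp(\beta(\tfrac34e_J-\hat e_J))\big),\qquad X_2:=\beta\,\bar\pi(\hat e_J-2e_J).
\]
Then $\E\exp(X_1)\le1$ and $\E\exp(X_2)\le1$. Since $\pi_J\propto\exp(\alpha(2e_J-\hat e_J))\bar\pi$, inequality \eqref{eq:DV} and Jensen's inequality give
\[
\beta\pi_J(\tfrac34e_J-\hat e_J)\le\KL(\pi_J\|\bar\pi)+X_1\le\alpha\pi_J(2e_J-\hat e_J)+\tfrac\alpha\beta X_2+X_1.
\]
We have $\frac34\beta-2\alpha\ge\frac12(\beta-\alpha)$ and $e_J\ge0$. Therefore $(\beta-\alpha)\pi_J(\frac12e_J-\hat e_J)\le X_1+\frac\alpha\beta X_2$. H\"older's inequality proves the claim for $\lambda=(\beta-\alpha)/(1+\alpha/\beta)$, which is at least $\beta/2$. Jensen's inequality extends it to smaller $\lambda$.
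\end{proof}

\begin{lemma}\label{lem:kl}
For probability measures $q\ll\gamma$ on a countable set, $\sum_y\kl(q\{y\},\gamma\{y\})\le6\KL(q\|\gamma)$.
\end{lemma}

\begin{proof}
Let $f(a,b):=a\log(a/b)-a+b$. For $a\in[0,1]$ and $b\in(0,1]$ we have $(a-b)^2/2\le f(a,b)\le(a-b)^2/b$. If $b\le1/2$, it follows that $\kl(a,b)=f(a,b)+f(1-a,1-b)\le5f(a,b)$. Also $\sum_yf(q\{y\},\gamma\{y\})=\KL(q\|\gamma)$. At most one $y$ has $\gamma\{y\}>1/2$, and its term is at most $\KL(q\|\gamma)$ by the data processing inequality.
\end{proof}

\begin{lemma}\label{lem:sums}
Let $r\ge3$, and let $X_1,\dots,X_m\ge-1$ be independent bounded variables with $\E(1+X_j)^{2r-1}\le1$. Then $\E\big(\sum_jX_j\big)_+^r\le3$.
\end{lemma}

\begin{proof}
Let $v(s):=1+s$ for $s\ge0$ and $v(s):=1/(1-s)$ for $s\le0$. Put $f(s):=\int_{-\infty}^sv^{r-1}$. For $x\ge0$ we have $v(s+x)\le(1+x)^2v(s)$, as one sees by splitting $[s,s+x]$ at zero. For $x\in[-1,0]$ this implies $v(s+x)\ge(1-x)^{-2}v(s)\ge(1+x)^2v(s)$. Integrating, we get for all $x\ge-1$
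\[
f(s+x)\le f(s)+f'(s)\,\frac{(1+x)^{2r-1}-1}{2r-1}.
\]
By independence and induction, $\E f(\sum_jX_j)\le f(0)=1/(r-2)$. Since $f(s)\ge s_+^r/r$, the moment is at most $r/(r-2)\le3$.
\end{proof}

\end{document}
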